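# A SHORT PROOF OF TAKEUCHI'S LIMIT THEOREMS FOR THE LOCATION SHIFT OF A DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ be a kernel estimator of a density $f$ with characteristic function $\varphi$, based on an i.i.d. sample, and let $a_n$ minimize $\int|f_n(x)-f(x-a)|^2dx$. We derive Takeuchi's theorems on the asymptotic normality and the almost sure order of $a_n$ from one identity. Normality is obtained for his class of symmetric kernels whenever $t\varphi(t)\in L^1\cap L^2$, with no condition on how fast the smoothing vanishes. If $t^2\varphi(t)\in L^1$ and the kernel is a square integrable density with a finite first moment, scaled by a window width $h_n\to0$, then $a_n=O(\sqrt{n^{-1}\log\log n}+h_n)$ almost surely. Both results contain the original ones.

## 1. Introduction

Consider an i.i.d. sample $X_1,X_2,\ldots$ from a density $f$ with characteristic function $\varphi$. Given real kernels $K_n$ with Fourier transforms $k_n(t)=\int e^{ity}K_n(y)\,dy$, put

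$$f_n(x)=\frac1n\sum_{j=1}^nK_n(x-X_j),\qquad \mathrm{ISE}_n(a)=\int|f_n(x)-f(x-a)|^2dx. \tag{1.1}$$

All integrals are over $\mathbf R$. We write $\mathrm{DISE}_n(a)=\mathrm{ISE}_n(a)-\mathrm{ISE}_n(0)$. The *location shift* $a_n$ is any random variable that is a global minimizer of $\mathrm{ISE}_n$ whenever one exists.

Blackman [1] studied the analogous shift for the empirical distribution function. For (1.1), Takeuchi [8, Theorem 2.2] showed that $\sqrt n\,a_n$ is asymptotically normal for a class of symmetric kernels, provided that

$$B=\int t^2|\varphi(t)|\,dt<\infty \tag{1.2}$$

and

$$\int|t\varphi(t)|\,|k_n(t)-1|\,dt=o(n^{-1/2}). \tag{1.3}$$

His proof adapts Heathcote [4]. It expands the estimating equation by Taylor's formula and treats the second derivative, at a random intermediate point, by a strong law for triangular arrays. Under further conditions he bounded $a_n$ and $\mathrm{DISE}_n(a_n)$ almost surely [8, Theorems 3.1 and 3.2]. That part is a separate argument, built on three more lemmas and a uniform rate for the empirical characteristic function on growing intervals.

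Related work concerns minimum distance estimation. Cao, Cuevas and Fraiman [2] fit parametric densities to a density estimate. Hjort [5] treats the unsmoothed $L^2$ criterion by Taylor expansion, and Zabolotnii [10] treats a characteristic function criterion on a finite grid. The Hilbert space theory of Millar [7] starts from $\sqrt n$-convergence in norm, which $f_n$ does not in general have in $L^2$.

We keep Takeuchi's Fourier form of the criterion and his stationarity equation, and we prove consistency by the usual argument for a well separated minimum (see van der Vaart [9, Section 5.2]). Splitting an estimating equation into its mean and its fluctuation is also classical (Huber [6]). That method ordinarily requires a bound on the fluctuation that is uniform in the parameter. The simplification here is that the random shift and the kernel enter only through one bounded multiplier, which tends to zero. A single application of the Cauchy–Schwarz inequality then disposes of both. The proof of normality needs no second derivative, triangular array or maximal inequality, and the almost sure bounds need no rate for the empirical characteristic function.

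Section 2 gives the basic identity and deduces normality, without (1.3) and with (1.2) weakened. Section 3 deduces the almost sure bounds from the same identity, with better exponents than in [8]. No result of [8] is assumed.

## 2. Limit Distribution of the Shift $a_n$ and of $\mathrm{DISE}_n(a)$

For the density we require

$$\int|t\varphi(t)|\,dt<\infty,\qquad J=\int t^2|\varphi(t)|^2dt<\infty. \tag{2.1}$$

Since $|\varphi|\le1$, (1.2) implies (2.1), and (2.1) implies $\varphi\in L^1\cap L^2$. Also $J>0$, because $\varphi$ is continuous and $\varphi(0)=1$. For the kernels we require conditions (2.4)–(2.6) of [8], namely

$$K_n\in L^2,\qquad C=\sup_n\int|K_n(y)|\,dy<\infty,\qquad k_n(t)\to1\ \text{ for every }t. \tag{2.2}$$

In particular $|k_n|\le C$.

Let $c_n(t)=n^{-1}\sum_{j=1}^ne^{itX_j}$. Then $|c_n|\le1$ and

$$E|c_n(t)-\varphi(t)|^2=\frac{1-|\varphi(t)|^2}{n}\le\frac1n. \tag{2.3}$$

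By the strong law and Fubini's theorem, almost surely $c_n(t)\to\varphi(t)$ for almost every $t$. Omitting the argument $t$ under the integral sign, we set

$$\Psi(x)=\mathrm{Im}\int te^{itx}\,\overline\varphi\,dt,\qquad S_n=\frac1n\sum_{j=1}^n\Psi(X_j)=\mathrm{Im}\int t\,c_n\overline\varphi\,dt.$$

The function $\Psi$ is bounded, and $E\Psi(X_1)=\mathrm{Im}\int t|\varphi|^2dt=0$. Thus $S_n$ is an average of bounded, centered, i.i.d. variables.

**LEMMA 2.1.** *Assume* (2.1) *and* (2.2). *Almost surely, $a_n\to0$, and for all large $n$ the minimum of $\mathrm{ISE}_n$ is attained and*

$$S_n=\mathrm{Im}\int t\,w_nc_n\overline\varphi\,dt,\qquad\text{where }\ w_n(t)=1-e^{-ia_nt}k_n(t). \tag{2.4}$$

PROOF. The Fourier transform of $f_n$ is $k_nc_n$, so Parseval's formula gives

$$\pi\,\mathrm{DISE}_n(a)=\mathrm{Re}\int(1-e^{-iat})\,k_nc_n\overline\varphi\,dt. \tag{2.5}$$

For every $a$, this differs from $\Delta(a)=\int(1-\cos at)|\varphi|^2dt$ by at most $2\int|k_nc_n-\varphi|\,|\varphi|\,dt$. This bound tends to $0$ almost surely, by dominated convergence.

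The function $\Delta$ is continuous and is positive for $a\ne0$. By the Riemann–Lebesgue lemma it tends to $\int|\varphi|^2dt>0$ as $|a|\to\infty$. Hence $\inf_{|a|\ge\delta}\Delta(a)>0$ for each $\delta>0$. For large $n$, the continuous function $\mathrm{DISE}_n$ is therefore positive on $|a|\ge\delta$, while it vanishes at $0$. So its minimum is attained, and $|a_n|<\delta$.

Since $t\varphi\in L^1$, we may differentiate (2.5) under the integral sign. At the minimum this gives $\mathrm{Im}\int te^{-ia_nt}k_nc_n\overline\varphi\,dt=0$. Subtracting this from $S_n$ yields (2.4). ∎

The next theorem contains Theorem 2.2 of [8].

**THEOREM 2.1.** *Assume* (2.1) *and* (2.2), *and let each $K_n$ be even. Then*

$$\sqrt n\,a_n\xrightarrow{\ \mathscr D\ }N(0,\sigma^2),\qquad \sigma^2=\frac{E\Psi(X_1)^2}{J^2}.$$

PROOF. Write $c_n=\varphi+(c_n-\varphi)$ in (2.4). Since $k_n$ is real, $\mathrm{Im}\,w_n(t)=k_n(t)\sin a_nt$. Hence, almost surely for all large $n$,

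$$S_n=a_nJ_n+R_n,$$

where

$$J_n=\int t\,\frac{\sin a_nt}{a_n}\,k_n|\varphi|^2dt,\qquad R_n=\mathrm{Im}\int t\,w_n(c_n-\varphi)\overline\varphi\,dt,$$

and the quotient is read as $t$ when $a_n=0$.

The integrand of $J_n$ is dominated by $Ct^2|\varphi|^2$, so $J_n\to J$ almost surely. For $R_n$, the Cauchy–Schwarz inequality at each $t$ and (2.3) give

$$\sqrt n\,E|R_n|\le\int|t\varphi(t)|\,\bigl(E|w_n(t)|^2\bigr)^{1/2}dt.$$

The right side tends to $0$ by dominated convergence, because $|w_n|\le1+C$ and $w_n(t)\to0$ almost surely for each $t$. Finally, $\sqrt n\,S_n\xrightarrow{\mathscr D}N(0,E\Psi(X_1)^2)$ by the central limit theorem, and Slutsky's theorem finishes the proof. ∎

Fourier inversion gives $\Psi=-2\pi f'$, and Parseval's formula gives $J=2\pi\int f'^2dx$. The variance can therefore be written as

$$\sigma^2=\frac{\int f'^2f\,dx}{\bigl(\int f'^2dx\bigr)^2}>0.$$

**EXAMPLE 1.** Take $f(x)=\frac12x^2e^{-x}$ for $x>0$, and the normal kernel with window width $n^{-1/5}$. Here $|\varphi(t)|=(1+t^2)^{-3/2}$, so (2.1) holds and (1.2) fails. Condition (1.3) fails too, since the interval $[0,1]$ alone contributes a term of order $n^{-2/5}$. Theorem 2.1 still applies, with $\sigma^2=(2/243)/(1/16)^2=512/243$.

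For completeness we treat a fixed shift $a\neq0$. Theorem 2.3 of [8] asserts a normal limit for $\sqrt n\,\pi\,\mathrm{DISE}_n(a)$. As printed it lacks a centering, since $\pi\,\mathrm{DISE}_n(a)\to\Delta(a)>0$ almost surely. The corrected statement has the variance given there.

**PROPOSITION 2.1.** *Assume* (2.1), (2.2) *and* (1.3). *Fix $a\ne0$ and let $Y_j=\mathrm{Re}\int(1-e^{-iat})e^{itX_j}\overline\varphi\,dt$. Then*

$$\sqrt n\,\{\pi\,\mathrm{DISE}_n(a)-\Delta(a)\}\xrightarrow{\ \mathscr D\ }N(0,\mathrm{Var}\,Y_1).$$

PROOF. Replacing $k_n$ by $1$ changes (2.5) by at most $|a|\int|t\varphi|\,|k_n-1|\,dt=o(n^{-1/2})$. What remains is the average of the bounded i.i.d. variables $Y_1,\dots,Y_n$, whose mean is $\Delta(a)$. The central limit theorem applies. ∎

## 3. Almost Sure Order of the Shift $a_n$ and of $\mathrm{DISE}_n(a_n)$

As in Section 3 of [8], let $K_n(y)=h_n^{-1}K(y/h_n)$, where $0<h_n\to0$ and

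$$K\ge0,\qquad\int K\,dy=1,\qquad K\in L^2,\qquad\kappa=\int|y|K(y)\,dy<\infty. \tag{3.1}$$

Symmetry is not assumed. Then (2.2) holds with $C=1$, and $|1-k_n(t)|\le\kappa h_n|t|$.

Put $T_n=n^{-1}\log\log n$. The classical law of the iterated logarithm [3] states that the averages $\bar Z_n$ of centered i.i.d. variables with finite variance $v$ satisfy $\limsup_n\pm\bar Z_n/\sqrt{2T_n}=\sqrt v$ almost surely. In particular $S_n=O(T_n^{1/2})$ almost surely.

In Section 2 we replaced $c_n$ by its limit in (2.4). We now replace $k_n$ by its limit instead.

**THEOREM 3.1.** *Assume* (1.2) *and* (3.1), *and let $h_n\to0$. Then, almost surely,*

$$a_n=O(T_n^{1/2}+h_n),\qquad \mathrm{DISE}_n(a_n)=O(T_n+h_n^2).$$

PROOF. Replacing $k_n$ by $1$ changes the integral in (2.4) by at most $\int|t\varphi|\,|1-k_n|\,dt\le\kappa Bh_n$. Hence, almost surely,

$$S_n=a_n\,\mathrm{Im}\int t\,\frac{1-e^{-ia_nt}}{a_n}\,c_n\overline\varphi\,dt+O(h_n)=a_n\{J+o(1)\}+O(h_n). \tag{3.2}$$

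The last step is dominated convergence. Indeed the quotient, read as $it$ when $a_n=0$, has modulus at most $|t|$ and tends to $it$, and $t^2|\varphi|$ is integrable. Since $J>0$ and $S_n=O(T_n^{1/2})$, the first assertion follows.

By (2.5) and (1.2), the second derivative of $\pi\,\mathrm{DISE}_n$ is bounded in modulus by $B$. The function vanishes at $0$, and for large $n$ its first derivative vanishes at $a_n$. Taylor's formula at $a_n$ thus gives $\pi|\mathrm{DISE}_n(a_n)|\le Ba_n^2/2$, which proves the second assertion. ∎

Theorems 3.1 and 3.2 of [8] assume $\int|t|^3|\varphi|\,dt<\infty$, which implies (1.2), together with a tail condition involving a number $\mu>2$. Their conclusions are those of the following corollary, in which $\gamma/2=\frac14\bigl(1-\frac1{\mu-1}\bigr)$.

**COROLLARY 3.1.** *Under the assumptions of Theorem* 3.1, *let $\mu>2$ be arbitrary and put $\gamma=\frac{\mu-2}{2(\mu-1)}$. Almost surely, both $a_n$ and $\mathrm{DISE}_n(a_n)$ are*

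$$O(T_n^{\gamma/2})\ \text{ if }h_n=o(T_n^\gamma),\qquad O(h_n^{1/2})\ \text{ if }T_n=o(h_n^{1/\gamma}).$$

PROOF. Since $0<\gamma<\frac12$, both bounds of Theorem 3.1 are $O(T_n^{\gamma/2}+h_n^{1/2})$. The first term dominates in the first case, and the second term in the second. ∎

**REMARK 1.** The corollary does not even need the law of the iterated logarithm. We have $ES_n^4=O(n^{-2})$ and $\gamma<\frac12$, so $\sum_nE(n^{\gamma/2}S_n)^4<\infty$. Hence $S_n=o(n^{-\gamma/2})$ almost surely, and this suffices in (3.2).

**REMARK 2.** Neither term in the bound for $a_n$ can be dropped under the assumptions of Theorem 3.1. If $h_n=o(T_n^{1/2})$, then (3.2) gives $\limsup_n a_n/\sqrt{2T_n}=\sigma>0$ almost surely. On the other hand, replacing $K(y)$ by $K(y-1)$ preserves (3.1) and moves every minimizer by exactly $h_n$.
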